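\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}

\title{\LARGE \bf
A Short Analysis of Stabilizing Value Iteration for\\
Optimal Triggering of Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heydari's theorem on convergence of stabilizing action dependent value iteration to the optimal triggering cost is revisited, along with its companion theorems on stability during learning. All of them are derived from one formula for the iterates and one elementary compactness lemma. The iterations are exact and start from an admissible policy. Two conditions on which the original proofs rely are made explicit: no nonzero two-sided trajectory is free of cost and, for convergence only, the optimal cost can be approached by bounded trajectories. Scalar examples show that the convergence theorem is false if either condition is dropped. The iterates need not be continuous or positive definite, so the stability proof also covers Zero-Order-Hold under the first condition, as well as greedy operation with exact pointwise updates.
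\end{abstract}

\section{Introduction}
In a \textit{Networked Control System} (NCS), measurements reach the controller over a shared channel, and at each instant one has to decide whether a transmission is worth its price. Heydari \cite{Heydari} formulated this decision as optimal switching between two modes and proposed learning it by \textit{stabilizing action dependent value iteration} (SADVI). The main result on this scheme is its convergence to the optimal value function, \cite[Theorem 4]{Heydari}. It is accompanied by stability results and estimates of the region of attraction, for fixed and for evolving policies, \cite[Theorems 5--7]{Heydari}.

Three lines of earlier work bear on these results.
a) The proofs in \cite{Heydari}, adapted from \cite{Heydari_SAVI}, establish monotonicity of the iterates by induction and identify their limit through auxiliary finite-horizon problems. Fixed policies are then treated by proving continuity and positive definiteness of the iterates and invoking LaSalle's theorem. Evolving policies are treated by a separate telescoping argument.
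b) The shortest related convergence proof known to this author is due to Bertsekas, \cite[Proposition 2(a)]{Bertsekas_VI}. It bounds the iterates from below using the Bellman equation for the optimal cost, and from above using the cost of an arbitrary trajectory. However, it \textit{assumes} that nearly optimal trajectories reach the target in finite time, which a choice between two modes may never achieve, and it does not address stability of the intermediate policies. Optimization over stable policies is studied in \cite{Bertsekas_Stable}. Recent stability and near-optimality guarantees are given in \cite{Granzotto}, for running costs that dominate a class $\mathcal{K}_\infty$ function of a state measure.
c) Semi-definite costs can be handled by assuming observability over a finite window, as in \cite{Keerthi}, or by invariance criteria for switched systems, as in \cite{Mancilla}, where stability is secured first, typically by weak Lyapunov functions, and attraction is proved afterwards.

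The contribution of this study is one short, self-contained argument for all four theorems. Each iterate is written as a minimum of the \textit{infinite-horizon} cost over a set of trajectories which grows with the iteration index. This replaces both the monotonicity induction in a) and the Bellman equation in b). A single lemma then supplies the approach to the origin that b) assumes, and it yields Lyapunov stability as well. Hence, the continuity and definiteness analyses and the invariance theorems in a) and c) are not needed. Nothing beyond the Bolzano--Weierstrass theorem is quoted.

The individual devices have precedents. The upper bound in the convergence proof is the one in \cite{Bertsekas_VI}, the telescoping is a condensed form of that in \cite{Heydari}, and the lemma derives a property in the spirit of \cite{Keerthi} by the classical method of limiting trajectories, see \cite{Mancilla}. The simplification comes from the way they are combined. It should also be noted that \cite[Theorem 4]{Heydari} is false under the most literal reading of its hypotheses. It is proved here under conditions implied by those that its original analysis uses, as detailed in Section \ref{Formulation}.

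After the formulation, the formula for the iterates is derived in Section \ref{Idea} and the theorems are stated in Section \ref{Results}. Two extensions, the examples, and the conclusions follow. The proofs of the theorems are in the Appendix.

\section{Problem Formulation} \label{Formulation}
Let $x\in\mathbb{R}^n$ be the overall state, including any memory of the controller, and let $v\in\{0,1\}$ be the decision, with $v=1$ for a transmission. Write $z=(x,v)$. The modes $F_v:\mathbb{R}^n\to\mathbb{R}^n$ and the running cost $U(x,v)\geq 0$ are continuous in $x$, with $F_v(0)=0$ and $U(0,v)=0$. A \textit{trajectory from} $z_0$ is a sequence $z_k=(x_k,v_k)$, $k\geq 0$, satisfying
\begin{equation}
x_{k+1}=F_{v_k}(x_k). \label{Dynamics}
\end{equation}
Its cost is $J=\sum_{k=0}^{\infty}U(z_k)\in[0,\infty]$. The \textit{optimal action dependent value function} $V^*(z)$ is the infimum of $J$ over the trajectories from $z$.

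For a triggering policy $w:\mathbb{R}^n\to\{0,1\}$, let $V_w(z)$ be the cost of the trajectory from $z$ with $v_k=w(x_k)$ for all $k>0$. The domain of interest, $\Omega$, is a compact neighborhood of the origin.

\begin{Def} \label{Def_SADVI}
Following \cite{Heydari}, policy $w$ is called admissible if $V_w$ is finite and continuous on $\Omega\times\{0,1\}$. SADVI is the recursion
\begin{equation}
V^{i+1}(x,v)=U(x,v)+\min_{v'\in\{0,1\}}V^i\big(F_v(x),v'\big), \label{SADVI}
\end{equation}
for all $x$ and $v$, with $V^0=V_w$ for an admissible $w$.
\end{Def}

Infinite values are allowed outside $\Omega$. Since $V^0(0,v)=0$, admissibility gives
\begin{equation}
V^0(x,v)\to 0 \mbox{ as } x\to 0, \quad v\in\{0,1\}. \label{Small}
\end{equation}

\begin{Assumption} \label{Assum_Hide}
If a two-sided sequence $(z_k)_{k\in\mathbb{Z}}$ satisfies (\ref{Dynamics}) and $U(z_k)=0$ for all $k$, then $x_k=0$ for all $k$.
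\end{Assumption}

This is \cite[Assumption 1]{Heydari}, which excludes cost-free invariant sets other than the origin, with switching allowed inside the set. The proofs in \cite{Heydari} use it in the stronger form that no nonzero state has zero cost under any policy. Imposing it only on each mode separately is not enough, see Section \ref{Ex_Cycle}.

\begin{Assumption} \label{Assum_Bounded}
For each $z\in\Omega\times\{0,1\}$, the infimum defining $V^*(z)$ is unchanged when it is restricted to bounded trajectories.
\end{Assumption}

Assumption \ref{Assum_Bounded} is used for convergence only. It holds if both modes map $\Omega$ into itself, which is what confining (\ref{SADVI}) to $\Omega$ requires. It also holds if $U$ has a positive lower bound outside some ball, because $J<\infty$ forces $U(z_k)\to0$. It is not listed in \cite{Heydari}, but the convergence proof there takes finite cost to imply $x_k\to0$, which is stronger. Without it the theorem fails, see Section \ref{Ex_Escape}.

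\section{Basic Idea for the Proof} \label{Idea}
Substituting (\ref{SADVI}) into itself gives
\begin{equation}
V^i(z_0)=\min_{v_1,\ldots,v_i}\Big(\sum_{k=0}^{i-1}U(z_k)+V^0(z_i)\Big). \label{Unrolled}
\end{equation}
By the definition of $V^0$, the quantity in parentheses is the entire cost of taking decisions $v_0,\ldots,v_i$ and obeying $w$ forever after. Therefore,
\begin{equation}
V^i(z)=\min\big\{J : z_0=z,\ v_k=w(x_k),\ \forall k>i\big\}. \label{Formula}
\end{equation}
Increasing $i$ removes a constraint, and $V^*$ is the infimum with all the constraints on $v_1,v_2,\ldots$ removed. Hence,
\begin{equation}
V^0\geq V^1\geq V^2\geq\cdots\geq V^*. \label{Order}
\end{equation}
By (\ref{Small}), handing a trajectory over to $w$ costs almost nothing once the state is small. What remains is to show that the state is small wherever the running cost is small over a long window. This is Lemma \ref{Lem_Window} in the Appendix.

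\section{Convergence and Stability of the Scheme} \label{Results}
The first theorem gives \cite[Theorem 4]{Heydari}.

\begin{Thm} \label{Thm_Conv}
Under Assumptions \ref{Assum_Hide} and \ref{Assum_Bounded}, the SADVI iterates $V^i(z)$ converge monotonically to $V^*(z)$ for every $z\in\Omega\times\{0,1\}$.
\end{Thm}

No weaker condition can replace Assumption \ref{Assum_Bounded} if the finite-cost trajectories of $w$ are bounded, e.g., if $w$ is globally stabilizing. Indeed, by (\ref{Formula}), each $V^i(z)$ is then the cost of a bounded trajectory, so the conclusion of the theorem implies the assumption.

For stability, let the system be operated using
\begin{equation}
v_k\in\argmin_{v\in\{0,1\}}V^{i_k}(x_k,v), \quad i_0\leq i_1\leq i_2\leq\cdots, \label{Greedy}
\end{equation}
with ties broken arbitrarily. The choice $i_k=i$ is the fixed policy of \cite[Theorem 5]{Heydari}, and $i_k=k$ is the evolving policy of \cite[Theorems 6 and 7]{Heydari}. For $r>0$ define
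\begin{equation*}
\mathcal{B}^i_r:=\{x\in\mathbb{R}^n:\min_v V^i(x,v)\leq r\},
\end{equation*}
and define $\mathcal{B}^*_r$ likewise from $V^*$. By (\ref{Small}) and (\ref{Order}), these sets are neighborhoods of the origin.

\begin{Thm} \label{Thm_Stab}
Let Assumption \ref{Assum_Hide} hold and let the SADVI iterates be applied as in (\ref{Greedy}).

a) The origin is asymptotically stable, and $x_k\to0$ along every trajectory contained in $\Omega$.

b) If $\mathcal{B}^*_r\subset\Omega$, every trajectory with $x_0\in\mathcal{B}^0_r$ stays in $\mathcal{B}^*_r$ and converges to the origin.

c) If $i_k=i$ for all $k$ and $\mathcal{B}^i_r\subset\Omega$, every trajectory with $x_0\in\mathcal{B}^i_r$ stays in $\mathcal{B}^i_r$ and converges to the origin.
\end{Thm}

Continuity of the iterates is not used. If $V^0$ is continuous wherever (\ref{Unrolled}) evaluates it, as is implicit in \cite{Heydari}, then $V^i$ is a minimum of finitely many continuous functions on $\Omega\times\{0,1\}$, and the set in part c) is also compact.

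\section{Extension to Zero-Order-Hold}
Under Zero-Order-Hold the overall state is $(p,d)$, where $p$ is the state of the plant $f$ and $d$ is the measurement stored by the controller $h$. The modes are
\begin{equation*}
\begin{split}
F_0(p,d)&=\big(f(p,h(d)),\,d\big),\\
F_1(p,d)&=\big(f(p,h(p)),\,p\big),
\end{split}
\end{equation*}
where $f$ and $h$ are continuous and vanish at the origin. Let $U$ vanish exactly when $p=0$. One transmission then takes $(0,d)$ to the origin at no cost, so the optimal value function is not positive definite.

Nevertheless, Assumption \ref{Assum_Hide} holds under the condition suggested in \cite{Heydari}, namely $f(0,h(d))\neq0$ for $d\neq0$. A cost-free two-sided trajectory has $p_k=0$ for all $k$. If $v_k=1$, then $d_{k+1}=0$. If $v_k=0$, then $f(0,h(d_k))=0$, so $d_k=0$ and again $d_{k+1}=0$. Hence, for an admissible $w$, Theorem \ref{Thm_Stab} applies, and so does Theorem \ref{Thm_Conv} under Assumption \ref{Assum_Bounded}. The same reasoning covers Generalized Zero-Order-Hold, in which the second component of each mode is passed through a continuous model that fixes the origin.

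\section{Extension to Pointwise Updates}
The online algorithm of \cite{Heydari} updates only the visited pair $z_k$, a case not covered by the stability theorems there. It can be treated using the known fact that partial updates preserve monotone upper bounds, see, e.g., \cite{McMahan}.

Write (\ref{SADVI}) as $V^{i+1}=TV^i$. Let $W^0=V^0$, and let $W^{k+1}$ equal $TW^k$ on an arbitrary set of pairs and $W^k$ elsewhere. Since $T$ preserves order and $TW^0\leq W^0$, induction gives
\begin{equation*}
TW^{k+1}\leq TW^k\leq W^{k+1}\leq W^k,
\end{equation*}
and consequently $W^k\geq V^k\geq V^*$. If each $v_k$ minimizes $W^k(x_k,\cdot)$, then
\begin{equation*}
W^k(z_k)\geq (TW^{k+1})(z_k)=U(z_k)+W^{k+1}(z_{k+1}).
\end{equation*}
With this inequality in place of (\ref{Step}), the proofs of parts a) and b) of Theorem \ref{Thm_Stab} apply unchanged. Note that the values have to be stored exactly and that random exploration is not covered.

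\section{Examples}
Let $f(x,u)=2x+u$ and $h(x)=-3x/2$, with $u=0$ when nothing is transmitted. Then $F_0(x)=2x$ and $F_1(x)=x/2$. Select $\Omega=[-2,2]$, $w\equiv1$, and $U(x,v)=(1+v)Q(x)$. In both cases below, $Q$ is continuous and $Q(x)=O(x^2)$ near zero, so the series defining $V_w$ converges uniformly on $\Omega$ and $w$ is admissible. Every trajectory from $(1,0)$ allowed in (\ref{Formula}) moves to $2$ and is eventually halved forever. It therefore returns to $1$ and visits each of $1/2,1/4,\ldots$

\subsection{A Cost-Free Cycle} \label{Ex_Cycle}
Let $Q(x)=x^2(x-1)^2(x-2)^2$. Assumption \ref{Assum_Bounded} holds, and neither mode alone keeps a nonzero state in the zero set of $Q$. However, the cycle $1,2,1,2,\ldots$ violates Assumption \ref{Assum_Hide}. One has $V^*(1,0)=0$, while $V^i(1,0)\geq Q(1/2)=9/64$ for all $i$.

\subsection{Escape at a Finite Cost} \label{Ex_Escape}
Let $Q(x)=x^2/(1+x^4)$. This function is positive definite, so Assumption \ref{Assum_Hide} holds under any reading. Since $Q(1/x)=Q(x)$,
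\begin{equation*}
S:=\sum_{k\geq1}Q(2^k)=\sum_{k\geq1}Q(2^{-k})<\infty.
\end{equation*}
Never transmitting costs $Q(1)+S$, whereas every trajectory in (\ref{Formula}) costs at least $2Q(1)+S$. Hence, $V^i(1,0)\geq V^*(1,0)+1/2$ for all $i$.

\section{Conclusions}
The analysis of SADVI was reduced to formula (\ref{Formula}) and one compactness lemma. Given an admissible initial policy, stability follows from Assumption \ref{Assum_Hide} alone, and convergence to the optimal value function follows once Assumption \ref{Assum_Bounded} is added. Approximation errors and stability under exploration were not treated.

\appendix
The lemma used for both theorems is proved first.

\begin{Lem} \label{Lem_Window}
Let Assumption \ref{Assum_Hide} hold. For all $R,\epsilon>0$ there is an integer $M\geq1$ such that, for every trajectory and every $t\geq M$, the conditions
\begin{equation}
\begin{aligned}
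\|x_k\|&\leq R &&\mbox{for } t-M\leq k<t,\\
U(z_k)&\leq 1/M &&\mbox{for } t-M\leq k\leq t+M
\end{aligned} \label{Window}
\end{equation}
imply $\|x_t\|<\epsilon$. In particular, $x_k\to0$ along every bounded trajectory of finite cost.
\end{Lem}

\textit{\textbf{Proof of Lemma \ref{Lem_Window}}}:
Suppose each $M$ has a counterexample, and shift its time index so that $t=0$. For each fixed $k\in\mathbb{Z}$, the states at time $k$ of the counterexamples with $M\geq|k|$ form a bounded set. This holds by (\ref{Window}) for $k<0$, and then for $k\geq0$ because $F_0$ and $F_1$ map bounded sets to bounded sets. Hence, along a diagonal subsequence, the pairs $z_k$ converge for every $k$. By continuity, the limit satisfies (\ref{Dynamics}) and $U(z_k)=0$ for all $k\in\mathbb{Z}$, with $\|x_0\|\geq\epsilon$. This contradicts Assumption \ref{Assum_Hide}.

A trajectory bounded by $R$ with finite cost has $U(z_k)\to0$. So, for each $\epsilon$, it satisfies (\ref{Window}) for all large $t$.
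\qed

\textit{\textbf{Proof of Theorem \ref{Thm_Conv}}}:
Note that $V^*(z)\leq V^0(z)<\infty$. Take any bounded trajectory from $z$ with cost $J<\infty$. By (\ref{Order}) and (\ref{Unrolled}),
\begin{equation*}
V^*(z)\leq V^i(z)\leq J+V^0(z_i).
\end{equation*}
Lemma \ref{Lem_Window} and (\ref{Small}) give $V^0(z_i)\to0$, so the monotone limit of $V^i(z)$ lies between $V^*(z)$ and $J$. By Assumption \ref{Assum_Bounded}, $J$ can be taken arbitrarily close to $V^*(z)$.
\qed

\textit{\textbf{Proof of Theorem \ref{Thm_Stab}}}:
By (\ref{Order}), (\ref{SADVI}), and (\ref{Greedy}),
\begin{equation}
V^{i_k}(z_k)\geq V^{i_{k+1}+1}(z_k)=U(z_k)+V^{i_{k+1}}(z_{k+1}). \label{Step}
\end{equation}
Iterating this inequality, both $J$ and every $V^{i_k}(z_k)$ are at most
\begin{equation}
V^{i_0}(z_0)=\min_v V^{i_0}(x_0,v)\leq\min_v V^0(x_0,v). \label{Budget}
\end{equation}
A trajectory contained in $\Omega$ is thus bounded and of finite cost, and it converges to the origin by Lemma \ref{Lem_Window}. In parts b) and c), the bound (\ref{Budget}) gives $V^*(z_k)\leq V^{i_k}(z_k)\leq r$. So the trajectory stays in the stated subset of $\Omega$, and it converges.

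It remains to prove stability. Given $\epsilon>0$ such that the ball of radius $\epsilon$ about the origin lies in $\Omega$, take $M$ from Lemma \ref{Lem_Window} with $R=\epsilon$. Choose $\delta>0$ such that $\|x_0\|<\delta$ implies
\begin{equation*}
J\leq 1/M \quad\mbox{and}\quad \|x_k\|<\epsilon \mbox{ for } 0\leq k<M.
\end{equation*}
The first requirement can be met by (\ref{Budget}) and (\ref{Small}). The second can be met because the finitely many compositions of fewer than $M$ modes are continuous and fix the origin. If $t\geq M$ and $\|x_k\|<\epsilon$ for all $k<t$, then (\ref{Window}) holds, and so $\|x_t\|<\epsilon$. By induction, the trajectory never leaves the ball. Being contained in $\Omega$, it also converges to the origin.
\qed

\end{document}
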